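# Linear convergence and logarithmic iteration counts of a nonstationary preconditioned iteration for ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iteration of Donatelli and Hanke for a linear ill-posed equation $Tx=y$ performs Tikhonov steps with an approximation $C$ of $T$ and selects their parameters adaptively. It is known to be a regularization method if $\|(C-T)z\|\le\rho\|Tz\|$ for all $z$ and some $\rho<1/2$, and the original analysis allows for $O(\delta^{-2})$ steps at noise level $\delta$. We prove, for the same algorithm under the same assumption, that the residuals converge R-linearly, although they need not decrease monotonically. The number of steps is of exact logarithmic order in the ratio of the initial residual to the noise level, with constants that depend only on the two parameters of the algorithm. For every $\rho\in[1/2,1)$ this conclusion fails for the adaptive rule with a fixed tolerance. We also prove regularization in $O(\log(1/\delta))$ steps for geometric parameter sequences, under explicit conditions on their ratio and on the stopping rule. After a rescaling of $C$ this result applies to every $\rho<1$.

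## 1 Introduction

Let $T:\mathcal X\to\mathcal Y$ be a bounded linear operator between Hilbert spaces. We are concerned with the ill-posed equation

$$Tx=y, \tag{1.1}$$

where $y$ belongs to the range of $T$ but is only known up to an error of size $\delta$.

Iterated Tikhonov regularization with geometrically decreasing parameters needs few steps for such problems [7], but each step requires the solution of a linear system with $TT^*+\alpha I$. Donatelli and Hanke [4] use a simpler operator $C$ in these systems, for instance a periodic convolution in image deblurring, and adopt the parameter rule of the regularizing Levenberg–Marquardt scheme [6]. They assume that $C$ approximates $T$ with relative error $\rho<1/2$, see (2.2) below. Their main results, Theorems 4 and 5 of [4], state that the method converges for exact data and is a regularization method for noisy data. This analysis has been carried over to general penalty terms and to thresholding iterations, cf. [1, 2, 3].

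These theorems do not explain the speed that is observed in practice. The bound for the stopping index $n_\delta$ that follows from [4, Corollary 3] is $O(\delta^{-2})$, as for the Landweber iteration. For inexact Newton methods logarithmic bounds are known when the modelling error is so small that every step reduces the residual, cf. Lechleiter and Rieder [9] and Jin [8, Remark 3.1]. In the present setting that argument gives the reduction factor $(q_n+\rho)/(1-\rho)$, where $q_n>2\rho$ is the tolerance of the $n$th step. This factor exceeds one close to the stopping level for every $\rho$, and in all steps when $\rho\ge1/4$. In fact, the residual norms can increase.

We show that the algorithm of [4] nevertheless satisfies

$$c_1\Big(1+\log\frac{\|r_0\|}{\tau\delta}\Big)\le n_\delta\le c_2\Big(1+\log\frac{\|r_0\|}{\tau\delta}\Big) \tag{1.2}$$

whenever the initial residual norm $\|r_0\|$ exceeds the stopping level $\tau\delta>0$. This holds for all $\rho<1/2$ and all admissible values of the tolerance parameter $q$, and the constants $c_1,c_2>0$ depend on $\rho$ and $q$ only. No source condition is required. We also treat geometric parameter sequences, whose convergence analysis was left open in [4, Section 6].

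Section 2 recalls the algorithm, and Section 3 contains the proof of (1.2). In Section 4 we show that $\rho=1/2$ is the threshold for this behavior. Geometric sequences are the subject of Section 5, and we close with a summary.

## 2 The nonstationary preconditioned iteration

We take the spaces to be real; in the complex case inner products are to be replaced by their real parts. The data $y^\delta$ satisfy $\|y^\delta-y\|\le\delta$. Given $x_0\in\mathcal X$, we denote by $x^\dagger$ the solution of (1.1) closest to $x_0$. The iteration reads

$$x_{n+1}=x_n+h_n,\qquad h_n=C^*(CC^*+\alpha_nI)^{-1}r_n,\qquad r_n=y^\delta-Tx_n, \tag{2.1}$$

and its error is $e_n=x^\dagger-x_n$. The linear operator $C$ is assumed to satisfy

$$\|(C-T)z\|\le\rho\|Tz\|,\qquad z\in\mathcal X. \tag{2.2}$$

In this section and the next, $0<\rho<1/2$.

**Algorithm I** ([4]). *Fix $q\in(2\rho,1)$ and put $\tau=(1+2\rho)/(1-2\rho)$. As long as $\|r_n\|>\tau\delta$, perform the step (2.1) with the parameter $\alpha_n>0$ for which*

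$$\|r_n-Ch_n\|=q_n\|r_n\|,\qquad q_n=\max\{q,\;2\rho+(1+\rho)\delta/\|r_n\|\}. \tag{2.3}$$

We write $n_\delta\le\infty$ for the first index with $\|r_n\|\le\tau\delta$. It is shown in [4, Section 2 and Proposition 2] that $\alpha_n$ exists and is unique, and that

$$\|e_n\|^2-\|e_{n+1}\|^2\ge2\rho\,\|(CC^*+\alpha_nI)^{-1}r_n\|\,\|r_n\|,\qquad n<n_\delta. \tag{2.4}$$

The left-hand side is the same for all solutions of (1.1), because $h_n\perp\mathcal N(C)=\mathcal N(T)$.

Let $R_n=\|r_n\|$, and for $n<n_\delta$ put

$$g_n=Ch_n,\qquad s_n=r_n-g_n,\qquad \sigma_n=\|s_n\|,\qquad \omega_n=(R_n^2-\sigma_n^2)^{1/2}.$$

Since $s_n=\alpha_n(CC^*+\alpha_nI)^{-1}r_n$, we have

$$\alpha_nh_n=C^*s_n,\qquad \alpha_ng_n=CC^*s_n,\qquad \alpha_j\langle g_j,s_k\rangle=\alpha_k\langle g_k,s_j\rangle, \tag{2.5}$$

and

$$\omega_n^2=\|g_n\|^2+2\langle g_n,s_n\rangle,\qquad \langle g_n,s_n\rangle\ge0. \tag{2.6}$$

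The identity $2\rho+(1+\rho)/\tau=1-\rho/\tau$ shows that $q\le q_n\le\bar q:=\max\{q,1-\rho/\tau\}<1$. As $\|g_n\|\ge(1-q_n)R_n$, it follows with $G_0=(1-\bar q)/(1+\bar q)$ that

$$(1-\bar q^2)R_n^2\le\omega_n^2\le R_n^2,\qquad G_0\,\omega_n^2\le\|g_n\|^2\le\omega_n^2. \tag{2.7}$$

By (2.3), $\sigma_n$ is a continuous, piecewise linear function of $R_n$ with slopes in $[2\rho,1)$. Hence $\sigma_n$, $R_n-\sigma_n$ and $\omega_n$ are strictly increasing functions of $R_n$.

With $d_n=(C-T)h_n$, assumption (2.2) gives

$$r_{n+1}=s_n+d_n,\qquad \|d_n\|\le\rho\|g_n-d_n\|=\rho\|r_n-r_{n+1}\|. \tag{2.8}$$

In particular, $\|d_n\|\le\eta\|g_n\|$, where

$$\eta=\frac{\rho}{1-\rho}<2\rho<1,$$

and therefore

$$\frac{q-\rho}{1+\rho}\,R_n\le R_{n+1}\le\sigma_n+\eta\,\omega_n\le\sqrt2\,R_n. \tag{2.9}$$

To see that the residual norm can increase, take $\delta=0$ and

$$C=\begin{pmatrix}1&0\\0&\varepsilon\end{pmatrix},\qquad T=\begin{pmatrix}1&0\\-\rho&\varepsilon\end{pmatrix},\qquad r_0=\begin{pmatrix}\sqrt{1-q^2}\\ q\end{pmatrix}.$$

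Then (2.2) holds. The numbers $b=\alpha_0/(1+\alpha_0)$ and $b'=\alpha_0/(\varepsilon^2+\alpha_0)$ satisfy $(1-q^2)b^2=q^2(1-b'^2)$ and $b(1-b')\le\varepsilon^2$. Thus $b\to0$ and $b'\to1$ as $\varepsilon\to0$, and $R_1/R_0\to q+\rho\sqrt{1-q^2}$. For $\rho\ge2/5$ this limit exceeds one for every admissible $q$.

## 3 Convergence analysis of the adaptive iteration

We first show that the product $\alpha_n\omega_n^2$ contracts in every step. From this we deduce that the residuals stay bounded, and then that they cannot stagnate. Throughout this section we consider Algorithm I under assumption (2.2) with $0<\rho<1/2$. The following lemma isolates the property of the rule (2.3) on which the analysis rests.

**Lemma 1** *There is a number $\eta_*\in(\eta,1)$, depending only on $\rho$, such that*

$$\omega_k^2+(\sigma_j-\sigma_k)^2\ge\eta_*^2\,\omega_j^2\qquad\text{for all } j,k<n_\delta. \tag{3.1}$$

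*Proof:* We may assume that $R_j>R_k$, for otherwise $\omega_j\le\omega_k$. Put $t=\sigma_j-\sigma_k>0$.

If $q_k=q$, then $q_j=q$ as well, and $\omega_j=\omega_k+t\sqrt{1-q^2}/q$. The Cauchy–Schwarz inequality gives $\omega_k^2+t^2\ge q^2\omega_j^2\ge4\rho^2\omega_j^2$.

Otherwise $2\rho<q_k<1-\rho/\tau$. Since $R_j\le R_k+t/(2\rho)$, we have

$$\omega_j^2\le\omega_k^2+2\Lambda(q_k)\,\omega_kt+\Big(\frac1{4\rho^2}-1\Big)t^2,\qquad \Lambda(x)=\frac{1-2\rho x}{2\rho\sqrt{1-x^2}}.$$

The derivative of $\Lambda$ has the sign of $x-2\rho$. Hence $\Lambda(q_k)\le\Lambda_*:=\Lambda(1-\rho/\tau)$, and

$$\Lambda_*^2=\frac{1-2\rho}{4\rho^3}\cdot\frac{(1+2\rho+2\rho^2)^2}{2+3\rho+2\rho^2}\le\frac{25}{64}\cdot\frac{1-2\rho}{\rho^3}.$$

Here we have used that $1+2\rho+2\rho^2$ is at most $5/2$ and at most $\frac58(2+3\rho+2\rho^2)$. It follows that $\omega_j^2\le\lambda_*(\omega_k^2+t^2)$, where $\lambda_*$ is the largest eigenvalue of

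$$Q=\begin{pmatrix}1&\Lambda_*\\ \Lambda_*&\frac1{4\rho^2}-1\end{pmatrix}.$$

The diagonal entries of $\eta^{-2}I-Q$ are

$$\frac{1-2\rho}{\rho^2}\qquad\text{and}\qquad\frac{1+2(1-2\rho)^2}{4\rho^2}.$$

They are positive, and their product is at least $(1-2\rho)/(2\rho^3)>\Lambda_*^2$. Thus $\lambda_*<\eta^{-2}$, and $\eta_*=\min\{2\rho,\lambda_*^{-1/2}\}$ has the required properties. □

**Proposition 2** *For $n+1<n_\delta$ there holds*

$$\alpha_{n+1}\omega_{n+1}^2\le\gamma\,\alpha_n\omega_n^2,\qquad \gamma=1-G_0\min\Big\{\frac{1-2\rho}{2-2\rho},\;\eta_*^2-\eta^2\Big\}\in(0,1). \tag{3.2}$$

*Proof:* We omit the index $n$ and write a subscript $+$ for the index $n+1$. Put $u=\alpha/\alpha_+$ and $w=s-s_+$. By (2.8) we have $g_+=d+w$, and by (2.5) we have $\langle g_+,s\rangle=u\langle g,s-w\rangle$. Therefore

$$\omega_+^2=\|g_+\|^2+2\langle g_+,s-w\rangle=\|d\|^2-\|w\|^2+2u\langle g,s\rangle-2u\langle g,w\rangle.$$

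In view of (2.6) this means that

$$\omega_+^2+\|w\|^2=u\,(\omega^2-\|g\|^2)+\|d\|^2-2u\langle g,w\rangle. \tag{3.3}$$

To estimate the last term let $p=ug-d$. Then $\alpha_+(p-w)=\alpha g-\alpha_+g_+=CC^*w$. Hence $\langle w,p-w\rangle\ge0$, or equivalently $\|2w-p\|\le\|p\|$. Consequently,

$$-2\langle g,w\rangle\le\|g\|\|p\|-\langle g,p\rangle\le\|g\|\|d\|+\langle g,d\rangle=:D.$$

Here $D\ge0$, and by (2.8),

$$2D=(\|g\|+\|d\|)^2-\|g-d\|^2\le(\|g\|+\|d\|)^2-\rho^{-2}\|d\|^2.$$

Multiplying by $\rho\eta$, adding $\|d\|^2$ and completing the square, we find

$$\|d\|^2+2\rho\eta D\le\eta^2\|g\|^2-\rho\,(\eta\|g\|-\|d\|)^2\le\eta^2\|g\|^2.$$

It follows that

$$\|d\|^2+uD\le\max\Big\{1,\frac{u}{2\rho\eta}\Big\}\eta^2\|g\|^2=\max\Big\{\eta^2,\frac u{2-2\rho}\Big\}\|g\|^2.$$

Now set $v=\omega_+^2/\omega^2$, $W=\|w\|^2/\omega^2$ and $G=\|g\|^2/\omega^2\in[G_0,1]$. Then (3.3) yields

$$v+W\le(1-G)\,u+G\max\Big\{\eta^2,\frac u{2-2\rho}\Big\}, \tag{3.4}$$

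and we have to show that $v\le\gamma u$.

If $u\ge2\rho\eta$, the maximum equals $u/(2-2\rho)$, and the claim follows at once from (3.4).

If $u<2\rho\eta$, the maximum equals $\eta^2$. Since $\|w\|\ge|\sigma-\sigma_+|$, Lemma 1 gives $v+W\ge\eta_*^2$, and hence $v+W\ge(1-G)v+G\eta_*^2$. Comparing this with (3.4) we obtain

$$(1-G)(u-v)\ge G(\eta_*^2-\eta^2)>0.$$

Thus $u-v\ge G_0(\eta_*^2-\eta^2)$, and the claim follows because $u<1$. □

Proposition 2 already implies a logarithmic bound for $n_\delta$ with explicit constants. Indeed, (2.4) gives $2\rho qR_n^2\le\alpha_n\|e_0\|^2$, and $(1-\bar q)R_0\le\|g_0\|\le\|C\|^2R_0/\alpha_0$. Together with (2.7) and (3.2) this yields

$$R_n^4\le\frac{\|C\|^2\|e_0\|^2R_0^2}{2\rho q(1-\bar q)(1-\bar q^2)}\,\gamma^n,\qquad n<n_\delta. \tag{3.5}$$

For an ill-posed problem, however, $\|C\|\|e_0\|$ can be arbitrarily large compared with $R_0$. The next two propositions remove this quantity from the estimate. We write $z_n=x_n-x_0$, so that $Tz_n=r_0-r_n$ and

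$$\|z_{n+1}\|^2-\|z_n\|^2\le2\langle z_{n+1},h_n\rangle=\frac2{\alpha_n}\langle Cz_{n+1},s_n\rangle. \tag{3.6}$$

The first proposition uses the monotonicity argument of [6], with $x_0$ in place of the solution.

**Proposition 3** *There is a constant $M_0$, depending only on $\rho$ and $q$, such that $R_n\le M_0R_0$ for all $n<n_\delta$.*

*Proof:* We have $Cz_{j+1}=(C-T)z_j+r_0-s_j$, and

$$\|(C-T)z_j\|\le\rho(R_0+R_j)\le\tfrac12(R_0+\sigma_j).$$

Hence $2\langle Cz_{j+1},s_j\rangle\le\sigma_j(3R_0-\sigma_j)$. Summation of (3.6) gives

$$0\le\|z_{n+1}\|^2\le\sum_{j=0}^n\frac{\sigma_j(3R_0-\sigma_j)}{\alpha_j}.$$

We move the last term to the left, discard the negative terms on the right, and multiply by $\alpha_n\omega_n^2$. By Proposition 2,

$$\omega_n^2\sigma_n(\sigma_n-3R_0)\le\sum_{j<n,\ \sigma_j<3R_0}\gamma^{n-j}\omega_j^2\,\sigma_j(3R_0-\sigma_j)\le\frac{81R_0^4}{q^2(1-\gamma)},$$

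where we have used $\omega_j\le\sigma_j/q$. If $\sigma_n\ge6R_0$, the left-hand side is at least $(1-\bar q^2)\sigma_n^4/2$. In either case $\sigma_n$, and hence $R_n\le\sigma_n/q$, is bounded by a constant multiple of $R_0$. □

If the residuals stagnate, Proposition 2 forces $\alpha_n$ to decay geometrically. By (2.5) the later vectors $s_k$ are then almost orthogonal to the earlier corrections $g_j$, as in a Galerkin method for a nonsymmetric problem. For adaptive Galerkin methods, Feischl [5] has derived linear convergence from a weak substitute for the Pythagorean identity. The following proof is similar in spirit, but relies on the standard energy increment argument for dyadic averages.

**Proposition 4** *There is an integer $N\ge1$, depending only on $\rho$ and $q$, with the following property: if $n_\delta>N$, then $R_n\le R_0/2$ for some $n\le N$.*

*Proof:* Scaling $x_0$, $y$, $y^\delta$ and $\delta$ by a common factor, we may assume that $R_0=1$. Let $\ell\ge2$ be an integer and $N=\ell^2\,2^{\ell^2}$. Suppose that $n_\delta>N$ and that $R_n>1/2$ for all $n\le N$. We show that this is impossible for large $\ell$. All constants implied by the $O$-notation depend only on $\rho$ and $q$.

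By Proposition 3, the vectors $r_n,s_n,g_n,Cz_n$ have norm $O(1)$ for $n\le N$, and $\omega_n^2$ lies between $(1-\bar q^2)/4$ and $M_0^2$. Proposition 2 therefore gives $\alpha_j/\alpha_i=O(\gamma^{j-i})$ for $i\le j\le N$. With (2.5) we obtain

$$\langle Cz_i,s_j\rangle=\sum_{n<i}\frac{\alpha_j}{\alpha_n}\langle g_j,s_n\rangle=O(\gamma^{j-i}),\qquad i\le j\le N, \tag{3.7}$$

and

$$\alpha_j\|z_j\|^2=\sum_{n<j}\frac{\alpha_j}{\alpha_n}\langle Cz_j,s_n\rangle=O(1),\qquad j\le N. \tag{3.8}$$

*Step 1: a comparison element.* For $p=0,\dots,\ell^2$ split $\{0,\dots,N-1\}$ into $2^p$ consecutive blocks of equal length. Denote averages over a block $\mathcal I$ by $\bar r_{\mathcal I}$, $\bar s_{\mathcal I}$, $\bar z_{\mathcal I}$, and let $A_p\in[0,M_0^2]$ be the mean value of $\|\bar r_{\mathcal I}\|^2$ over the blocks of level $p$. By the parallelogram law, $A_{p+1}-A_p$ is the mean value of $\frac14\|\bar r_{\mathcal I}-\bar r_{\mathcal J}\|^2$, where $\mathcal I$ and $\mathcal J$ are the two halves of a block of level $p$. One of these $\ell^2$ differences is at most $M_0^2/\ell^2$. Hence there are adjacent blocks

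$$\mathcal I=\{k-L,\dots,k-1\},\qquad\mathcal J=\{k,\dots,k+L-1\},\qquad L\ge\ell^2,$$

with $\|\bar r_{\mathcal I}-\bar r_{\mathcal J}\|\le2M_0/\ell$. We put

$$\hat z=\bar z_{\mathcal I},\qquad\hat r=\bar r_{\mathcal I}=r_0-T\hat z.$$

Since $\bar r_{\mathcal J}-\bar s_{\mathcal J}=(Cz_{k+L}-Cz_k)/L$, we have $\|\hat r-\bar s_{\mathcal J}\|=O(1/\ell)$.

Let $i\le k+\ell+1$. In the sum $\sum_{j\in\mathcal J}\langle Cz_i,s_j\rangle$ each of the first $\ell+1$ terms is $O(1)$, and the remaining terms add up to $O(1)$ by (3.7). Hence $\langle Cz_i,\bar s_{\mathcal J}\rangle=O(\ell/L)$, and

$$\langle Cz_i,\hat r\rangle=O(1/\ell),\qquad i\le k+\ell+1. \tag{3.9}$$

Averaging (3.7) and (3.9) over $i\in\mathcal I$, and taking differences in (3.9), we also get

$$|\langle C\hat z,s_j\rangle|+|\langle C\hat z,\hat r\rangle|+|\langle g_j,\hat r\rangle|=O(1/\ell),\qquad k\le j\le k+\ell. \tag{3.10}$$

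We now estimate from both sides the sum

$$S=\sum_{j=k}^{k+\ell-1}\omega_j^2\,\Gamma_j,\qquad\Gamma_j=2\langle C(\hat z-z_{j+1}),\,s_j-\hat r\rangle.$$

*Step 2: the upper bound.* By (3.9), (3.10) and (3.6),

$$\Gamma_j=-2\langle Cz_{j+1},s_j\rangle+O(1/\ell)\le\alpha_j\big(\|z_j\|^2-\|z_{j+1}\|^2\big)+O(1/\ell).$$

The weights $\alpha_j\omega_j^2$ are decreasing, so summation by parts and (3.8) give

$$S\le\alpha_k\omega_k^2\|z_k\|^2+O(1)=O(1). \tag{3.11}$$

*Step 3: the lower bound.* Put $a_j=\|s_j-\hat r\|$. From $T(\hat z-z_j)=r_j-\hat r=(s_j-\hat r)+g_j$, together with (2.6) and (3.10), we obtain

$$\|T(\hat z-z_j)\|^2=a_j^2+\omega_j^2+O(1/\ell),\qquad k\le j\le k+\ell.$$

Moreover, $C(\hat z-z_{j+1})-(s_j-\hat r)=(C-T)(\hat z-z_j)$. Polarization and (2.2) thus yield

$$\begin{aligned}\Gamma_j&=\|C(\hat z-z_{j+1})\|^2+a_j^2-\|(C-T)(\hat z-z_j)\|^2\\&\ge(1-\rho)^2\Big(\omega_{j+1}^2-\eta^2\omega_j^2+a_{j+1}^2+\frac{1+\rho}{1-\rho}\,a_j^2\Big)-O(1/\ell).\end{aligned}$$

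By the Cauchy–Schwarz and triangle inequalities,

$$a_{j+1}^2+\frac{1+\rho}{1-\rho}\,a_j^2\ge\frac{1+\rho}2(a_j+a_{j+1})^2\ge\frac{1+\rho}2(\sigma_j-\sigma_{j+1})^2.$$

With $v=\omega_{j+1}^2/\omega_j^2$ and $V=(\sigma_j-\sigma_{j+1})^2/\omega_j^2$ we arrive at

$$\Gamma_j\ge(1-\rho)^2\omega_j^2\,\Phi-O(1/\ell),\qquad\Phi=v-\eta^2+\frac{1+\rho}2\,V. \tag{3.12}$$

We claim that

$$\Phi\ge\frac{\eta_*^2-\eta^2}2+\frac{\rho\eta}2\,(v^2-1). \tag{3.13}$$

If $v\le1$, write

$$\Phi=\frac{1+\rho}2(v+V-\eta^2)+\frac{1-\rho}2(v-\eta^2).$$

Lemma 1 gives $v+V\ge\eta_*^2$. Furthermore $v-\eta^2\ge\eta^2(v^2-1)$ and $(1-\rho)\eta^2=\rho\eta$, which proves (3.13).

If $v>1$, then $R_{j+1}>R_j$, and (2.9) shows that $0<\sigma_{j+1}-\sigma_j\le R_{j+1}-R_j\le\eta\omega_j$. So $V\le\eta^2$. Lemma 1, with the two indices exchanged, gives $\eta^2v\le1+V\le1+\eta^2$. Consequently,

$$\frac{\rho\eta}2(v+1)\le\rho\eta+\frac{1-\rho}2<1,$$

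and $\Phi\ge(1-\eta^2)+(v-1)$ implies (3.13) again.

We insert (3.13) into (3.12), multiply by $\omega_j^2$ and sum over $j$. The terms $\omega_j^4(v^2-1)=\omega_{j+1}^4-\omega_j^4$ telescope, and therefore

$$S\ge\frac{(1-\rho)^2(\eta_*^2-\eta^2)(1-\bar q^2)^2}{32}\,\ell-O(1).$$

This contradicts (3.11) once $\ell$ exceeds a number that depends only on $\rho$ and $q$. □

We can now state our main result.

**Theorem 5** *Assume (2.2) with $0<\rho<1/2$, and let $2\rho<q<1$. There are constants $M\ge1$ and $\kappa\in(0,1)$, depending only on $\rho$ and $q$, such that for every $\delta\ge0$ the residuals of Algorithm I satisfy*

$$\Big(\frac{q-\rho}{1+\rho}\Big)^{n-m}\|r_m\|\le\|r_n\|\le M\kappa^{n-m}\|r_m\| \tag{3.14}$$

*for all integers $0\le m\le n\le n_\delta$. If $\|r_0\|>\tau\delta>0$, then the stopping index obeys (1.2), with positive constants $c_1,c_2$ that depend only on $\rho$ and $q$.*

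*Proof:* The lower bound in (3.14) follows from (2.9).

A step of Algorithm I depends on the past only through the current iterate, so Proposition 4 can be applied with any iterate as initial guess. Put $m_0=m$. As long as $m_i+N<n$, we find an index $m_{i+1}\in(m_i,m_i+N]$ with $R_{m_{i+1}}\le R_{m_i}/2$. This construction ends with some $i$ for which $0\le n-m_i\le N$, and then $i\ge(n-m)/N-1$. By (2.9),

$$R_n\le2^{N/2}R_{m_i}\le2^{N/2+1}\,2^{-(n-m)/N}R_m,$$

which is the upper bound.

Finally, let $\|r_0\|>\tau\delta>0$. Then $1\le n_\delta<\infty$, and

$$\Big(\frac{q-\rho}{1+\rho}\Big)^{n_\delta}R_0\le R_{n_\delta}\le\tau\delta<R_{n_\delta-1}\le M\kappa^{n_\delta-1}R_0.$$

Taking logarithms gives (1.2). □

The constants produced by Proposition 4 are very large, and for a given problem (3.5) may well be the better bound. The merit of (3.14) is that it is uniform in the operators, the data and the starting index $m$. The uniformity in $m$ allows us to pass from the residuals to the iterates.

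**Corollary 6** *Under the assumptions of Theorem 5 let $\delta=0$ and $r_0\ne0$. If $x^\dagger-x_0\in\mathcal R((T^*T)^\mu)$ for some $\mu>0$, then $\|x_n-x^\dagger\|=O(\kappa_1^n)$ for some $\kappa_1<1$ that depends only on $\rho$, $q$ and $\mu$.*

*Proof:* By (2.9) the iteration does not terminate. We may assume that $e_0=(T^*T)^\mu f$ with $\mu\le1/2$. The numbers $E_n=\|e_n\|^2$ decrease by (2.4), and the interpolation inequality gives

$$\langle e_n,e_0\rangle\le\|f\|\,\|e_0\|^{1-2\mu}R_n^{2\mu}\le c\,\kappa^{2\mu n}$$

with $c$ independent of $n$. For $j<n$ we have $\|Ce_n\|\le2R_n\le2M\kappa^{n-j}R_j$, and (2.4) reads $2\rho\sigma_jR_j/\alpha_j\le E_j-E_{j+1}$. Hence

$$E_n=\langle e_n,e_0\rangle-\sum_{j<n}\frac{\langle Ce_n,s_j\rangle}{\alpha_j}\le c\,\kappa^{2\mu n}+\frac M\rho F_n,\qquad F_n=\sum_{j<n}\kappa^{n-j}(E_j-E_{j+1}).$$

The quantity $H_n=F_n+\kappa E_n$ satisfies $H_{n+1}=H_n-(1-\kappa)F_n$ and $H_n\le(1+M/\rho)F_n+c\kappa^{2\mu n}$. With $\beta=(1-\kappa)/(1+M/\rho)$ it follows that

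$$H_{n+1}\le(1-\beta)H_n+\beta c\,\kappa^{2\mu n}.$$

Since $E_n\le H_n/\kappa$, any $\kappa_1\in(0,1)$ with $\kappa_1^2>\max\{1-\beta,\kappa^{2\mu}\}$ will do. □

## 4 The threshold $\rho=1/2$

For $\rho\ge1/2$, Algorithm I is not defined. The underlying rule of [6] still makes sense, however. It consists in running (2.1) with

$$\|r_n-Ch_n\|=q\|r_n\|\quad\text{while }\|r_n\|>\tau\delta,\qquad\text{where }\rho<q<1,\quad\tau>\frac{1+\rho}{q-\rho}. \tag{4.1}$$

As in [4], assumption (2.2) gives $\|r_n-Ce_n\|\le\rho R_n+(1+\rho)\delta<qR_n$. So $\alpha_n$ exists, is unique and is at most $\|C\|^2/(1-q)$, and

$$\|e_n\|^2-\|e_{n+1}\|^2\ge\frac2{\alpha_n}\langle Ce_{n+1},s_n\rangle\ge\frac{2q}{\alpha_n}\Big(q-\rho-\frac{1+\rho}\tau\Big)R_n^2.$$

Thus the error decreases, and $n_\delta=O(\|C\|^2\|e_0\|^2\delta^{-2})$, for every $\rho<1$. The logarithmic bound, on the other hand, is lost at $\rho=1/2$. Beyond this value the order $\delta^{-2}$ is attained.

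**Proposition 7** *Let $1/2\le\rho<1$, and let $q$ and $\tau$ be as in (4.1). There is $c>0$ with the following property. For every sufficiently small $\delta>0$ there is a problem in $\mathbb R^2$ that satisfies (2.2), $\|C\|=1$ and $\|e_0\|\le1$, and for which the iteration (2.1), (4.1) has*

$$n_\delta\ge c\,\delta^{-1}\quad\text{if }\rho=1/2,\qquad\qquad n_\delta\ge c\,\delta^{-2}\quad\text{if }\rho>1/2.$$

*Proof:* For small $\varepsilon>0$ put

$$b=2\rho-1+\varepsilon,\qquad\alpha=\frac b{1-b},\qquad\lambda=\frac{\alpha\varepsilon}{1-\varepsilon},$$

and let $C=\operatorname{diag}(1,\sqrt\lambda)$ and $T=C/(1-\rho)$. Then (2.2) holds, and

$$B:=\alpha(CC^*+\alpha I)^{-1}=\operatorname{diag}(b,1-\varepsilon).$$

Since $b<q<1-\varepsilon$, there is a vector $y$ with $\|y\|=\sqrt\lambda$ and $\|By\|=q\|y\|$. Take $x_0=0$, $y^\delta=y$ and $\delta=\sqrt\lambda/(2\tau)$. Then $\|e_0\|\le1$ and $\alpha_0=\alpha$.

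A step with parameter $\alpha$ multiplies the residual by

$$I-\frac{I-B}{1-\rho}=\Big(1-\frac\varepsilon{1-\rho}\Big)\operatorname{diag}(-1,1).$$

This preserves the relation $\|Br\|=q\|r\|$, so that $\alpha_n=\alpha$ in all steps. The iteration stops when the residual norm has been halved, and Bernoulli's inequality gives $n_\delta\ge(1-\rho)/(2\varepsilon)$. Finally, $\delta$ depends continuously on $\varepsilon$. As $\varepsilon\to0$, it is of exact order $\varepsilon$ if $\rho=1/2$ and of exact order $\sqrt\varepsilon$ if $\rho>1/2$. □

## 5 Geometric parameter sequences

We now turn to the iteration (2.1) with

$$\alpha_n=\alpha_0q^n,\qquad\alpha_0>0,\quad0<q<1, \tag{5.1}$$

which is analyzed in [7] for $C=T$. Here it suffices to assume that

$$\|(C-T)z\|\le\theta\|Cz\|,\qquad z\in\mathcal X, \tag{5.2}$$

for some $0<\theta<1$. Condition (2.2) with $\rho<1/2$ implies (5.2) with $\theta=\rho/(1-\rho)$. Moreover, if (2.2) holds for any $0<\rho<1$, then the rescaled operator $\tilde C=C/(1-\rho^2)$ satisfies (5.2) with $\theta=\rho$, because

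$$\|(\tilde C-T)z\|^2-\rho^2\|\tilde Cz\|^2=\frac{\|(C-T)z\|^2-\rho^2\|Tz\|^2}{1-\rho^2}.$$

The following theorem therefore restores a logarithmic iteration count in the range $1/2\le\rho<1$ of Section 4. No such result can hold for $\rho=1$, where (2.2) admits $C=0$.

**Theorem 8** *Assume (5.2), and consider the iteration (2.1), (5.1) with $\theta^2<q<1$.*

*(a) For exact data, $x_n\to x^\dagger$ as $n\to\infty$.*

*(b) For $\delta>0$, let the iteration be stopped at the first index $n_\delta$ with $\|r_n\|\le\tau\delta$, where*

$$\tau>\tau_0:=(1+\theta)\Big(1+\frac\theta{1-\sqrt q}\Big).$$

*Then $n_\delta$ is finite. As $\delta\to0$, the final iterates converge to $x^\dagger$, and*

$$n_\delta\le\frac{2\log(1/\delta)}{\log(1/q)}+O(1).$$

*Proof:* Write $P_n=C^*(CC^*+\alpha_nI)^{-1}$. For $z\in\mathcal X$ and $b\in\mathcal Y$, the element $z'=z+P_n(b-Cz)$ minimizes $\|Cx-b\|^2+\alpha_n\|x-z\|^2$ over $x$. So $(Cz',\sqrt{\alpha_n}z')$ is the orthogonal projection of $(b,\sqrt{\alpha_n}z)$ onto a subspace of $\mathcal Y\times\mathcal X$, and

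$$\|Cz'\|^2+\alpha_n\|z'\|^2\le\|b\|^2+\alpha_n\|z\|^2. \tag{5.3}$$

(a) For exact data, $e_{n+1}=e_n+P_n((C-T)e_n-Ce_n)$. With $\varepsilon_n=\|Ce_n\|/\sqrt{\alpha_n}$, inequality (5.3) becomes

$$\|e_{n+1}\|^2+q\,\varepsilon_{n+1}^2\le\|e_n\|^2+\theta^2\varepsilon_n^2.$$

As $q>\theta^2$, summation shows that $(e_n)$ is bounded and that $\sum\varepsilon_n^2<\infty$. In particular $Ce_n\to0$. All $e_n$ belong to $\mathcal N(T)^\perp=\overline{\mathcal R(C^*)}$, and hence $\langle e_n,e_0\rangle\to0$. Using (2.5) and $\|s_j\|\le\|Te_j\|\le2\|Ce_j\|$, we conclude that

$$\|e_n\|^2=\langle e_n,e_0\rangle-\sum_{j<n}\frac{\langle Ce_n,s_j\rangle}{\alpha_j}\le\langle e_n,e_0\rangle+2\varepsilon_n\sum_{j<n}q^{(n-j)/2}\varepsilon_j\longrightarrow0.$$

(b) We keep $x_n$, $e_n$ and $\varepsilon_n$ for exact data, and write $x_n^\delta$ and $r_n^\delta$ for noisy data. Let $\xi=y^\delta-y$. Then $x_n^\delta-x_n=u_n+w_n$, where $u_0=w_0=0$ and

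$$u_{n+1}=u_n+P_n(\xi-Cu_n),\qquad w_{n+1}=w_n+P_n\big((C-T)(u_n+w_n)-Cw_n\big).$$

We have $\xi-Cu_n=\prod_{j<n}\alpha_j(CC^*+\alpha_jI)^{-1}\xi$, and this product is a selfadjoint operator between $0$ and $I$. Therefore

$$\|\xi-Cu_n\|\le\delta,\qquad\|Cu_n\|\le\delta,\qquad\|u_n\|\le\sum_{j<n}\frac{\delta}{2\sqrt{\alpha_j}}.$$

Next, let $K_n^2=\|Cw_n\|^2+\alpha_n\|w_n\|^2/q$. From (5.3), (5.2) and $\theta^2<q$ we get

$$K_{n+1}\le\big(\theta^2(\delta+\|Cw_n\|)^2+\alpha_n\|w_n\|^2\big)^{1/2}\le\theta\delta+\sqrt q\,K_n,$$

so that $K_n\le\theta\delta/(1-\sqrt q)$. Since $r_n^\delta-Te_n=(\xi-Cu_n)+(C-T)u_n-Tw_n$, these bounds give

$$\|r_n^\delta-Te_n\|\le\tau_0\delta,\qquad\|x_n^\delta-x_n\|\le c\,\delta/\sqrt{\alpha_n}, \tag{5.4}$$

where $c$ depends only on $q$. For $n<n_\delta$ it follows that

$$(\tau-\tau_0)\delta<\|Te_n\|\le2\varepsilon_n\sqrt{\alpha_n}. \tag{5.5}$$

As $(\varepsilon_n)$ is bounded, this proves the assertions about $n_\delta$.

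Every sequence of noise levels tending to zero has a subsequence along which $n_\delta$ either tends to infinity or is constant. In the first case (5.5), with $n=n_\delta-1$, shows that $\delta/\sqrt{\alpha_{n_\delta}}\to0$. Then $x_{n_\delta}^\delta\to x^\dagger$ by (5.4) and part (a). In the second case, say $n_\delta=n$, we have $\|Te_n\|\le(\tau+\tau_0)\delta\to0$. Since $e_n\perp\mathcal N(T)$, this means that $x_n=x^\dagger$, and (5.4) gives convergence again. □

For instance, if (2.2) holds with $\rho=10^{-3}$ and $q=0.7$, then $\tau_0<1.008$. These values, together with $\tau=1.01$, are used in the first two examples of [4].

Under assumption (5.2), the bound $\theta^2$ for the ratio $q$ cannot be lowered.

**Proposition 9** *Let $0<q<\theta^2<1$. There are compact operators $C$ and $T$ satisfying (5.2), and exact data, such that $\|x_n\|\to\infty$ for the iteration (2.1), (5.1) with $x_0=0$ and any $\alpha_0>0$.*

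*Proof:* Let $(\phi_k)_{k\ge0}$ be the standard basis of $\ell^2$, and let $U\phi_k=\phi_{k+1}$. Choose $\nu\in(\sqrt q,\theta)$, and put

$$C\phi_k=\nu^k\phi_k,\qquad T=(I-\theta U)C,\qquad x^\dagger=\phi_0.$$

Then (5.2) holds, and $Ce_{n+1}=(I-CP_n)Ce_n+\theta\,CP_nUCe_n$, where $CP_n$ is diagonal. By induction, $Ce_n$ lies in the span of $\phi_0,\dots,\phi_n$, and

$$\langle Ce_n,\phi_n\rangle=\theta^n\prod_{j<n}\big(1+\alpha_0q^j\nu^{-2j-2}\big)^{-1}.$$

Since $q<\nu^2$, the product is bounded below by some $c>0$. Hence $\|e_n\|\ge c\,(\theta/\nu)^n\to\infty$. □

## 6 Summary

Under the closeness condition (2.2) with $\rho<1/2$, and for all admissible parameters, the residuals of the adaptive iteration of Donatelli and Hanke converge R-linearly with constants that do not depend on the problem. The stopping index is of the exact order (1.2), which replaces the earlier bound $O(\delta^{-2})$. For $1/2\le\rho<1$ the adaptive rule with a fixed tolerance may need a number of steps that grows like a power of $1/\delta$. Geometric parameters with a rescaled operator $C$, on the other hand, give a regularization method with a logarithmic iteration count for every $\rho<1$, provided that their ratio exceeds $\rho^2$ and that $\tau>\tau_0$.

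All of these results presuppose (2.2) or (5.2). Whether these conditions hold for particular deblurring matrices is a separate question, which we have not addressed.

## References

[1] D. Bianchi and A. Buccini, *Generalized structure preserving preconditioners for frame-based image deblurring*, arXiv:2002.01429, 2020.

[2] A. Buccini, *Regularizing preconditioners by non-stationary iterated Tikhonov with general penalty term*, Appl. Numer. Math., 116 (2017), pp. 64–81.

[3] Y. Cai, M. Donatelli, D. Bianchi, and T.-Z. Huang, *Regularization preconditioners for frame-based image deblurring with reduced boundary artifacts*, SIAM J. Sci. Comput., 38 (2016), pp. B164–B189.

[4] M. Donatelli and M. Hanke, *Fast nonstationary preconditioned iterative methods for ill-posed problems, with application to image deblurring*, Inverse Problems, 29 (2013), 095008.

[5] M. Feischl, *Inf-sup stability implies quasi-orthogonality*, Math. Comp., 91 (2022), pp. 2059–2094.

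[6] M. Hanke, *A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems*, Inverse Problems, 13 (1997), pp. 79–95.

[7] M. Hanke and C.W. Groetsch, *Nonstationary iterated Tikhonov regularization*, J. Optim. Theory Appl., 98 (1998), pp. 37–53.

[8] Q. Jin, *On the order optimality of the regularization via inexact Newton iterations*, Numer. Math., 121 (2012), pp. 237–260; arXiv:1111.1883.

[9] A. Lechleiter and A. Rieder, *Towards a general convergence theory for inexact Newton regularizations*, Numer. Math., 114 (2010), pp. 521–548.
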